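# Resource Block Prioritization and Fast Convergence of CSMA in Two-Tier Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** CSMA-based algorithms maximize network utility with almost no signaling, but they can take time exponential in the number $n$ of links. Andrews and Zhang suggested, as a heuristic for LTE, that macrocells fill the resource blocks from one end of the band and femtocells from the other. We prove that a version of this rule removes the exponential slowdown in every network that has enough interchangeable blocks and only cross-tier interference.

Suppose that conflicts are pairwise, each link has at most $D$ neighbors, and the number of rates and the peak-to-average power ratio are bounded. With $C=\tilde O(D/\varepsilon)$ blocks, our random access process mixes in time $O(C^3\log(nC))$. For Lipschitz concave utilities, the resulting algorithm comes within $O(\varepsilon)$ per link of the optimum, in expectation, in time independent of $n$. It uses one bit of feedback per access attempt. The dependence of $C$ on $D$ is tight for this process up to logarithmic factors: with fewer blocks it can be trapped for time exponential in $n$. The convergence bounds extend to Shannon rates with power control when $C=\tilde O(D^3/\varepsilon)$.

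## I. Introduction

In a network of macrocells and privately installed femtocells, basestations cannot be expected to exchange channel gains or prices. This makes CSMA-based scheduling attractive, since a transmitter only has to learn whether its next transmission would disturb someone. Building on [2], [3], Andrews and Zhang [1] showed that this feedback suffices for utility maximization with many carriers and many rates.

The guarantee for their algorithm, MMUO, is asymptotic. The underlying Markov chain can take exponentially long to move a carrier from one group of links to another, even when the conflict graph is bipartite [4]. The known polynomial bounds for such algorithms either give up most of the capacity or restrict the geometry of the network.

There is one further proposal in [1], which is not analyzed there. Under *resource block prioritization*, a macro may use a block only if it uses all lower-numbered blocks, and a femto only if it uses all higher-numbered ones. The rule was meant to reduce interference. Our main result is that it also removes the bottleneck. If interference runs only between the two tiers, and the number of blocks exceeds a threshold that does not depend on the size of the network, then a suitably weighted version of the rule mixes in logarithmic time. No geometry is assumed.

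With a continuum of blocks this would be unsurprising. The prioritized allocations form a convex set, and the frontier between the two tiers can slide freely. With finitely many blocks the frontier moves in whole steps, and in a large network it can become pinned between two of them. We locate, up to logarithmic factors, the number of blocks at which pinning disappears. For pairwise conflicts it is linear in the number of neighbors of a link.

The paper is organized as follows.

- Sections II and III give the model and the algorithm.
- Section IV proves the mixing bound (Theorem 2) and convergence to near-optimal utility in time independent of the network size (Theorem 5).
- Sections V and VI treat Shannon rates, the feedback mechanism, and networks with $d>2$ tiers. There we match the utility of a $2/d$ fraction of the optimal rates.
- Section VII proves exponential lower bounds when there are too few blocks or no prioritization.
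- Section VIII discusses earlier work.

## II. Abstract Model

There are $n$ links, each with its own transmitter, and $C$ interchangeable resource blocks. Each link is a *macro* or a *femto*. Links that affect each other are *neighbors*. A link has at most $D\ge1$ neighbors, all in the other tier.

A *schedule* on a block gives each link $\ell$ a *mode* $a_\ell\in\{0,\dots,J\}$. Mode $m$ uses power $p_{\ell,m}$, where $0=p_{\ell,0}\le\dots\le p_{\ell,J}\le\kappa$ and $\kappa\geq1$. Units are chosen so that the power budget of a link is an average of $1$ per block.

Interference can act in two ways. First, there are *conflicts* $\{(\ell,m),(j,m')\}$ between positive modes of neighboring links. We assume that raising either mode in a conflict gives another conflict. A schedule is *feasible* if it contains no conflict. Second, rates can depend on the neighbors' modes. The rate of $\ell$ is
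$$r_\ell(a)=\sum_{m=1}^{a_\ell}\rho_{\ell,m}(a)\in[0,1],$$
where $\rho_{\ell,m}$ depends only on the modes of the neighbors of $\ell$. If all $\rho_{\ell,m}$ are constants, we call the network *fixed-rate*. This is the multi-rate model of [1], restricted to pairwise cross-tier conflicts.

Recall that $g$ is *supermodular* if $g(a\vee a')+g(a\wedge a')\ge g(a)+g(a')$. We make two assumptions throughout.

- **(A1)** Each $\rho_{\ell,m}$ is nonnegative, nonincreasing and supermodular.
- **(A2)** Each utility $U_\ell:[0,1]\to\mathbb R$ is concave, nondecreasing and 1-Lipschitz.

Section V verifies (A1) for Shannon rates. Our benchmark is
$$\mathrm{OPT}=\max\Big\{\sum_\ell U_\ell\big(\mathbb E\,r_\ell(a)\big):\ \mathbb E\,p_{\ell,a_\ell}\le1\ \ \forall\ell\Big\},\tag{1}$$
where the maximum is over all random feasible schedules $a$. This allows arbitrary sharing in time and frequency. We write $\gamma^*_\ell=\mathbb E\,r_\ell(a)$ for the throughputs of an optimal solution.

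## III. Prioritized Multi-Carrier, Multi-Rate Scheduling Algorithm

Fix $\varepsilon\in(0,1/4]$ and put
$$k=\lceil4\log_2C\rceil,\quad M=\lceil(1-\varepsilon)C\rceil,\quad w(y)=\big(y(M-y)\big)^k,\quad \beta=\frac{3Jk\ln C}{\varepsilon}.$$
Each pair $v=(\ell,m)$ with $m\ge1$ is a *counter*, with a value $x_v\in\{1,\dots,M-1\}$. Let $\mathcal V$ be the set of the $nJ$ counters. A macro counter *claims* the lowest $x_v$ blocks, and a femto counter claims the highest $x_v$. On each block a link uses the highest mode that claims it, or mode $0$ if there is none. All blocks are feasible exactly when
$$x_u+x_v\le C\quad\text{for every conflict }\{u,v\}.\tag{2}$$
Let $\Omega$ be the set of counter vectors satisfying (2).

For a claim pattern $\sigma\in\{0,1\}^{\mathcal V}$ on one block, let $a(\sigma)$ be the resulting schedule. Define
$$\tilde r_\ell(\sigma)=\sum_m\sigma_{\ell,m}\,\rho_{\ell,m}(a(\sigma)),\qquad \tilde p_\ell(\sigma)=p_{\ell,a_\ell(\sigma)}.$$
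The *credited rate* $\tilde r_\ell$ never exceeds the true rate. Let $S_\ell(x)$ and $P_\ell(x)$ be the averages of $\tilde r_\ell$ and $\tilde p_\ell$ over the band. Viewing the band as the interval $[0,C]$ defines them for all real $x\in[0,C]^{\mathcal V}$. We write $\nabla_vg(x)=g(x+e_v)-g(x)$.

Each link keeps virtual queues $q_\ell,z_\ell\in[0,1]$ for rate and power. Its counters run the following routine in continuous time.

> **Algorithm 1: OrderedAcc, at counter $v=(\ell,m)$**
>
> 1. At rate $\min\{1,w(x_v-1)/w(x_v)\}$, decrease $x_v$ by one.
> 2. At rate $\min\{1,w(x_v+1)/w(x_v)\}\exp\big(\beta q_\ell\nabla_vS_\ell-\beta z_\ell\nabla_vP_\ell\big)$, probe the next block.
> 3. A neighbor $j$ objects if the new claim conflicts with one of its own. Otherwise it objects independently with probability $1-\exp(\beta q_j\nabla_vS_j)$.
> 4. If nobody objects, increase $x_v$ by one.

Here $\nabla_vS_j\le0$ by (A1). In a fixed-rate network it is zero, so step 3 is just the feasibility oracle of [1]. For fixed queues, detailed balance shows that the process is reversible on $\Omega$, with stationary distribution
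$$\pi(x)\propto e^{H(x)}\prod_vw(x_v),\qquad H=\beta\sum_\ell(q_\ell S_\ell-z_\ell P_\ell).\tag{3}$$

The outer loop follows MMUO. Let $\lambda_\ell(q)$ maximize $U_\ell(y)-qy$ over $y\in[0,1]$, and let $[\cdot]_0^1$ denote projection onto $[0,1]$.

> **Algorithm 2: Prio**
>
> 1. Start from any $x\in\Omega$, with $q=z=0$.
> 2. In each frame $i=1,\dots,F$, run OrderedAcc for time $T$, reaching a state $x[i]$. Then set
> $$q_\ell\leftarrow\Big[q_\ell+\frac{\lambda_\ell(q_\ell)-S_\ell(x[i])}{\sqrt F}\Big]_0^1,\qquad z_\ell\leftarrow\Big[z_\ell+\frac{P_\ell(x[i])-1}{\kappa\sqrt F}\Big]_0^1.$$
> 3. Let $\bar x$ and $\bar P_\ell$ be the averages of $x[i]$ and $P_\ell(x[i])$ over the frames. From now on, link $\ell$ uses the fixed counters $\lfloor\bar x_{\ell,m}/\max\{1,\bar P_\ell\}\rfloor$.

## IV. Analysis

Throughout, $K$ denotes a sufficiently large absolute constant.

### A. The Structure of Prioritized Allocations

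The *height* of a counter is the position of its frontier in the band: $h_v=x_v$ for a macro and $h_v=C-x_v$ for a femto. A conflict between a macro counter $u$ and a femto counter $v$ now reads $h_u\le h_v$. Thus $\Omega$ is a sublattice of $\mathbb Z^{\mathcal V}$ in these coordinates.

Encode a claim pattern by the set $A$ of macro counters that claim the block and femto counters that do not. At position $y$ in the band this set is $\{v:h_v>y\}$.

**Lemma 1.**

(a) The functions $\tilde r_\ell$ and $-\tilde p_\ell$ are supermodular in $A$. The function $S_\ell$ is concave and $P_\ell$ is convex.

(b) If $x'$ is obtained from $x$ by multiplying the counters of each link $\ell$ by $t_\ell\in[0,1]$, then $S_\ell(x')\ge t_\ell S_\ell(x)$ and $P_\ell(x')\le t_\ell P_\ell(x)$.

(c) Some real $x^*\in[0,C]^{\mathcal V}$ satisfies (2) and has $S_\ell(x^*)\ge\gamma_\ell^*$ and $P_\ell(x^*)\le1$ for all $\ell$.

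*Proof.* (a) We have $a(\sigma\vee\sigma')=a(\sigma)\vee a(\sigma')$ and $a(\sigma\wedge\sigma')\le a(\sigma)\wedge a(\sigma')$. So a nonincreasing supermodular function of $a$ is also one of $\sigma$. This applies to $\rho_{\ell,m}$ and to $-\tilde p_\ell$. Each involves only one tier, and complementing all arguments preserves supermodularity. Hence both are supermodular in $A$.

If $\ell$ is a macro, then $\sigma_{\ell,m}$ and $\rho_{\ell,m}$ are nonnegative, nondecreasing and supermodular in $A$, and so is their product. If $\ell$ is a femto, the same argument applies to the complement of $A$. Finally, $S_\ell$ and $-P_\ell$ are the Lovász extensions of $\tilde r_\ell$ and $-\tilde p_\ell$, evaluated at $h/C$. The Lovász extension of a supermodular function is concave [6].

(b) Both functions vanish when the counters of $\ell$ vanish. Lowering other counters does not decrease $S_\ell$ or change $P_\ell$. Now use (a).

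(c) For a feasible schedule $a$, put $x^a_{\ell,m}=C\,\mathbf 1\{a_\ell\ge m\}$. This vector satisfies (2), with $S_\ell(x^a)=r_\ell(a)$ and $P_\ell(x^a)=p_{\ell,a_\ell}$. Take $x^*=\mathbb E\,x^a$ for the optimal $a$ in (1), and apply Jensen's inequality. ∎

By Lemma 1(a),
$$H(h)=\int_0^C\psi(\{v:h_v>y\})\,dy,\qquad\text{where }\psi=\frac\beta C\sum_\ell(q_\ell\tilde r_\ell-z_\ell\tilde p_\ell)\text{ is supermodular.}$$
Let $\Gamma$ be the graph that joins two counters if they conflict or occur together in some $\tilde r_\ell$ or $\tilde p_\ell$. Its degree is at most $\Delta$, and adding one element to $A$ changes $\psi(A)$ by at most $B/C$, where
$$(\Delta,B)=\begin{cases}\big(J(D+1),\ \beta(1+\kappa)\big)&\text{for fixed-rate networks,}\\ \big(J(D^2+1),\ \beta(1+\kappa+D)\big)&\text{in general.}\end{cases}$$
Note that $B\ge k/\varepsilon$. Our condition on the number of blocks is
$$C\ge K\Delta Bk^6.\tag{4}$$
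It does not involve $n$. For fixed-rate networks it holds once $C/\log^8C$ exceeds a constant times $J^2\kappa D/\varepsilon$. In general the latter quantity becomes $J^2D^2(D+\kappa)/\varepsilon$. Under (4), every rate in Algorithm 1 is at most $e$.

### B. OrderedAcc

**Theorem 2.** *Assume (A1) and (4), fix any queues $q,z\in[0,1]^n$, and let $\tau=KC^3$. From any initial state, OrderedAcc can be coupled with a stationary copy $x'$ so that*
$$\mathbb E\|x(t)-x'(t)\|_1\le nJC\,e^{-t/\tau}\qquad\text{for all }t\ge0.$$
*In particular, its mixing time is at most $\tau\ln(4nJC)$.*

Put $s=k^4$. Since $K$ is large, (4) makes $C$ and $k$ large, and it gives $B/C\le k^{-6}$. We call a function on $\Omega$ *increasing* if it is nondecreasing in the heights. The measure $\pi$ is log-supermodular on the lattice $\Omega$. By the FKG inequality [7], any two increasing functions therefore have nonnegative covariance. We need two more lemmas.

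**Lemma 3.**

(a) If $f$ is increasing, $|R|\le\delta$, and $R$ depends only on the coordinates in $W\subseteq\mathcal V$, then
$$\operatorname{Cov}_\pi(f,R)\le2\delta\sum_{u\in W}\operatorname{Cov}_\pi(f,h_u).$$

(b) Let $\mu$ be a unimodal distribution on an interval of at most $L$ integers. If $f$ is nondecreasing and $|G|\le\delta$, then
$$\operatorname{Cov}_\mu(f,G)\le2\delta L\sum_t\min\{\mu(t),\mu(t+1)\}\,\big(f(t+1)-f(t)\big).$$

*Proof.* (a) The function $2\delta\sum_{u\in W}h_u-R$ is increasing, so FKG applies.

(b) Write $f$ as a constant plus $\sum_t(f(t+1)-f(t))\mathbf 1_{>t}$. We have $\operatorname{Cov}(\mathbf 1_{>t},G)\le2\delta\min\{\mu(\le t),\mu(>t)\}$. The tail on the side away from the mode has mass at most $L\min\{\mu(t),\mu(t+1)\}$. ∎

**Lemma 4.** *Under $\pi$, given all other counters, the law of $x_v$ is unimodal and gives each value probability at most $24B/C$. The conditional probability that $x_v$ is within $3s$ of $0$ or $M$ is at most $2^{-k}$.*

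*Proof.* The conditional law is log-concave, because $H$ and $\log w$ are concave. Its support is $\{1,\dots,y_{\max}\}$ with $y_{\max}\ge\varepsilon C$, since no counter exceeds $M-1$. Let $L=\lfloor C/(4B)\rfloor$. Then $L\ge12s$ and $\varepsilon C\ge4kL$. Over $L$ steps, $H$ changes by at most $1/4$.

If $y\ge\varepsilon C/2$, each of the $L$ values just below $y$ has $w\ge(1-\frac1{2k})^kw(y)\ge w(y)/2$. If $y<\varepsilon C/2$, the $L$ values just above $y$ lie in the support and have $w\ge w(y)$. So $y$ has probability at most $2e^{1/4}/L\le24B/C$.

If $y$ is within $3s$ of $0$ or $M$, move it $9s$ steps toward the middle. It stays in the support, and $w$ grows by a factor of at least $(4\cdot\frac34)^k$. The probability in question is thus at most $2e^{1/4}3^{-k}\le2^{-k}$. ∎

*Proof of Theorem 2.* For increasing $f$, define
$$\chi(f)=\sum_v\operatorname{Cov}_\pi(f,h_v),\qquad \mathcal D_v(f)=\sum_{h,\,h+e_v\in\Omega}\min\{\pi(h),\pi(h+e_v)\}\big(f(h+e_v)-f(h)\big),$$
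and let $\mathcal D=\sum_v\mathcal D_v$. Steps 1–3 prove that
$$\chi(f)\le O(C^3)\,\mathcal D(f)\qquad\text{for every increasing }f,\tag{5}$$
and Step 4 deduces the theorem.

The idea is that translating all heights together preserves the conflict constraints and changes $H$ by a constant. For real-valued heights, integration by parts in this direction would give an inequality like (5). For integer heights, we add noise that cuts the system into small clusters, and we translate each cluster separately.

**Step 1: an identity.** Let $h\sim\pi$ and $Y=h+\xi$. The $\xi_v$ are independent of each other and of $h$, with density proportional to $e^{-y^2/(2ks)}$ on $[-s,s]$. Let $p(h,Y)$ be the joint density, and let $Q=Y+[-s,s]^{\mathcal V}$, a box that contains $h$.

Call an edge $uv$ of $\Gamma$ *close* if $|Y_u-Y_v|\le2s$. The components formed by close edges are *clusters*. The endpoints of any other edge are in the same strict order at every point of $Q$.

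For $y\in\mathbb R^{\mathcal V}$ with distinct coordinates, put
$$b_v(y)=\psi(\{u:y_u\ge y_v\})-\psi(\{u:y_u>y_v\}).$$
On $(0,C)^{\mathcal V}$ this is $\partial H/\partial y_v$. It depends only on how $y_v$ compares with its neighbors in $\Gamma$. Also $|b_v|\le B/C$, and $\sum_vb_v=\psi(\mathcal V)-\psi(\emptyset)$ is constant.

For a cluster $\Lambda$, the sum $\sum_{v\in\Lambda}b_v$ is constant on $Q$. To see this, move through $Q$ so that the order of the coordinates changes by one adjacent transposition at a time. Transposing $u$ and $v$ changes only $b_u$ and $b_v$, and preserves their sum. It changes nothing unless $uv\in\Gamma$, and in that case $uv$ is close. By continuity,
$$H(h+t\mathbf 1_\Lambda)=H(h)+t\sum_{v\in\Lambda}b_v(Y)\qquad\text{whenever }h+t\mathbf 1_\Lambda\in Q\cap\Omega.\tag{6}$$

Let $w_v$ be the polynomial $w(x_v)$ written as a function of $h_v$. Define
$$Z_v=-\frac{w_v'(h_v)}{w_v(h_v)}-b_v(Y)-\frac{\xi_v}{ks}.$$
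The first term has derivative at least $k/C^2$ in $h_v$. The second terms sum to a constant, and the third is independent of $h$. By FKG,
$$\frac k{C^2}\,\chi(f)\le\operatorname{Cov}\Big(f(h),\sum_vZ_v\Big).\tag{7}$$

Call $v$ *extreme* if $Y_v$ is within $2s$ of a zero of $w_v$. Call a cluster *good* if it has at most $k$ vertices and none is extreme. Vertices outside good clusters are *bad*. We always have $|Z_v|\le2k$. If $v$ is not extreme, its coordinate stays at distance at least $s$ from both zeros throughout $Q$. In that case $|Z_v|\le k/s+B/C+1/k\le2/k$. For the same reason, a unit change of $h_v$ within $Q\cap\Omega$ then changes $\log p$ and $\log\pi$ by at most $2/k$.

We will use the fact that at most $(e\Delta)^j$ connected sets of $j+1$ vertices of $\Gamma$ contain a given vertex [8].

**Step 2: good clusters.** Fix a connected set $\Lambda$ with $|\Lambda|\le k$. Let $I_\Lambda$ indicate that it is a good cluster, and let $Z_\Lambda=\sum_{v\in\Lambda}Z_v$. Let $\mathcal F$ be the $\sigma$-field generated by $Y$, the heights outside $\Lambda$, and the height differences inside $\Lambda$.

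When $I_\Lambda=1$, every integer translate $h+t\mathbf 1_\Lambda$ that lies in $Q$ also lies in $\Omega$. Indeed, conflicts inside $\Lambda$ are unaffected, conflicts leaving $\Lambda$ are not close, and no vertex of $\Lambda$ is extreme. Call these $t$ *admissible*. By (6), their probabilities given $\mathcal F$ are proportional to
$$g(t)=\prod_{v\in\Lambda}\frac{w_v(h_v+t)}{w_v(h_v)}\exp\Big(t\,b_v(Y)+\frac{2t\xi_v-t^2}{2ks}\Big).$$
The value of $Z_\Lambda$ at the translate $t$ is $-g'(t)/g(t)$. Put $\bar Z_\Lambda=\mathbb E[Z_\Lambda\mid\mathcal F]$ and $R_\Lambda(h)=\mathbb E[I_\Lambda\bar Z_\Lambda\mid h]$. Then
$$\operatorname{Cov}(f,I_\Lambda Z_\Lambda)=\mathbb E\big[I_\Lambda\operatorname{Cov}(f,Z_\Lambda\mid\mathcal F)\big]+\operatorname{Cov}(f,R_\Lambda).\tag{8}$$

*The first term of (8).* The conditional law is log-concave on at most $2s+1$ points, and $|Z_\Lambda|\le2$. Lemma 3(b) bounds this term by
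$$4(2s+1)\,\mathbb E\big[I_\Lambda\,\mathbf 1\{h+\mathbf 1_\Lambda\in Q\}\,\big(f(h+\mathbf 1_\Lambda)-f(h)\big)\big].$$
Pass from $h$ to $h+\mathbf 1_\Lambda$ by raising first the femto coordinates and then the macro coordinates, in a fixed order. This path stays in $Q\cap\Omega$. Each of its steps $h'\to h'+e_v$ has $p(h,Y)\le e^2p(h',Y)$ and $\pi(h')\le e\,\pi(h'+e_v)$. The triple $(Y,h',v)$ determines $\Lambda$, as the cluster of $v$, and hence determines $h$. Integrating over $Y$, we find that the first terms of (8), summed over all $\Lambda$, total at most
$$4e^3(2s+1)\,\mathcal D(f).\tag{9}$$

*The second term of (8).* We claim that $|R_\Lambda|\le e^{-k^3/40}$. Since $g(0)=1$, we have $|\bar Z_\Lambda|\le|\sum_{t\text{ admissible}}g'(t)|$ when $I_\Lambda=1$.

Suppose first that $|\xi_v|\le s/4$ on $\Lambda$. Then all integers $|t|\le3s/4$ are admissible. The function $g$ is a polynomial times a Gaussian, and $|w_v(h_v+\zeta)/w_v(h_v)|\le e^{2k|\zeta|/s}$ for complex $\zeta$. As $2k/s+B/C\le1/(20k)$,
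$$|g(t+iy)|\le\exp\Big\{\frac{|\Lambda|}k\Big(0.3|t|+0.05|y|+\frac{y^2-t^2}{2s}\Big)\Big\}.\tag{10}$$
This gives $\int|g(t\pm is)|\,dt\le e^s$. Shifting the contour shows that the Fourier transform $\hat g(\nu)=\int g(t)e^{-2\pi i\nu t}dt$ satisfies $|\hat g(\nu)|\le e^{s-2\pi|\nu|s}$. By Poisson summation,
$$\Big|\sum_{t\in\mathbb Z}g'(t)\Big|\le\sum_{\nu\in\mathbb Z\setminus\{0\}}2\pi|\nu|\,|\hat g(\nu)|\le e^{-s}.$$
For $|t|>3s/4$, (10) and Cauchy's estimate on the unit disc around $t$ give $|g'(t)|\le e^{-0.06|t|/k}$. Removing the inadmissible $t$ therefore leaves $|\bar Z_\Lambda|\le e^{-0.04k^3}$.

Given $h$, the event that $|\xi_v|>s/4$ for some $v\in\Lambda$ has probability at most $4ke^{-k^3/32}$. On it we use $|I_\Lambda\bar Z_\Lambda|\le2$. This proves the claim.

The function $R_\Lambda$ depends only on $\Lambda$ and its neighbors in $\Gamma$. So a given coordinate occurs in at most $(\Delta+1)k(e\Delta)^k\le e^{k^2}$ of these functions. By Lemma 3(a),
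$$\sum_\Lambda\operatorname{Cov}(f,R_\Lambda)\le2e^{k^2-k^3/40}\chi(f)\le2C^{-3}\chi(f).\tag{11}$$

**Step 3: bad vertices.** From a bad vertex $u_0$ we build a list. Given $u_0,\dots,u_j$, stop if $u_j$ is extreme or $j=k$. Otherwise append the first unlisted vertex, in a fixed order, that has a close edge to a listed one. Such a vertex exists because $u_0$ is bad.

For a sequence $\mathbf u=(u_0,\dots,u_j)$ of distinct vertices forming a connected set, with $j\le k$, define
$$G_{\mathbf u}(h)=\mathbb E\big[Z_{u_0}\mathbf 1\{u_0\text{ is bad and its list begins with }\mathbf u\}\,\big|\,h\big].$$
Define $G^\circ_{\mathbf u}$ in the same way, with "equals" in place of "begins with". Let $E_v$ be conditional expectation under $\pi$ given all coordinates but $v$. Let $\Pi_{\mathbf u}=E_{u_{j-1}}\cdots E_{u_0}$, which is the identity if $j=0$. Since $G_{\mathbf u}=G^\circ_{\mathbf u}+\sum_vG_{\mathbf uv}$,
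$$\Pi_{\mathbf u}G_{\mathbf u}=(1-E_{u_j})\Pi_{\mathbf u}G_{\mathbf u}+E_{u_j}\Pi_{\mathbf u}G^\circ_{\mathbf u}+\sum_v\Pi_{\mathbf uv}G_{\mathbf uv}.$$
Iterating from the sequences of length one gives
$$\mathbb E\Big[\sum_{v\text{ bad}}Z_v\,\Big|\,h\Big]=\sum_{\mathbf u}(1-E_{u_j})\Pi_{\mathbf u}G_{\mathbf u}+\sum_{\mathbf u}E_{u_j}\Pi_{\mathbf u}G^\circ_{\mathbf u}.\tag{12}$$

The heights at the ends of a close edge differ by at most $4s$. So $G_{\mathbf u}$ and $G^\circ_{\mathbf u}$ vanish unless every $h_{u_i}$ is within $4sk$ of $h_{u_j}$. The operator $\Pi_{\mathbf u}$ resamples $u_{j-1},\dots,u_0$ once each and leaves $u_j$ alone. By Lemma 4, each new value falls in the required window with conditional probability at most $\theta=24(8sk+1)B/C$. Hence
$$|\Pi_{\mathbf u}G_{\mathbf u}|\le2k\theta^j,\qquad|\Pi_{\mathbf u}G^\circ_{\mathbf u}|\le2k\theta^j.$$
At most $(j+1)!\,(e\Delta)^j\le(e(k+1)\Delta)^j$ sequences of length $j+1$ contain a given vertex. Condition (4) ensures that $e(k+1)\Delta\theta\le1/2$.

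For the first sum in (12), Lemmas 3(b) and 4 show that any function $G$ satisfies
$$\operatorname{Cov}(f,(1-E_v)G)=\mathbb E\big[\operatorname{Cov}(f,G\mid h_u,\,u\ne v)\big]\le2C\|G\|_\infty\mathcal D_v(f).$$
Grouping the sequences by their last vertex, the covariance of $f$ with the first sum is at most
$$2C\cdot2k\sum_{j\ge0}2^{-j}\,\mathcal D(f)=8kC\,\mathcal D(f).\tag{13}$$

A term of the second sum depends only on $\mathbf u$ and its neighbors in $\Gamma$. If $j=k$, its absolute value is at most $2k\theta^k$. If $j<k$, the list ends at an extreme vertex, so $\Pi_{\mathbf u}G^\circ_{\mathbf u}$ vanishes unless $h_{u_j}$ is within $3s$ of a zero of $w_{u_j}$. Lemma 4 then bounds the term by $2k\theta^j2^{-k}$. The bounds of all terms involving a given coordinate add up to at most $(\Delta+1)\cdot2k\cdot3\cdot2^{-k}\le C^{-3}$. By Lemma 3(a), the second sum contributes at most $2C^{-3}\chi(f)$.

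Substituting this, (9), (11) and (13) into (7) gives
$$\frac k{C^2}\,\chi(f)\le\big(4e^3(2s+1)+8kC\big)\mathcal D(f)+\frac4{C^3}\,\chi(f).$$
Since $s\le C$, this proves (5).

**Step 4: the dynamics.** Let $h\le h'$ be states with $h_v=h'_v$. By supermodularity and the form of the conflict constraints, $h_v$ rises at least as fast in $h'$ as in $h$, and falls at most as fast. All jumps have size one. So copies of the process can be coupled to preserve order, and the semigroup maps increasing functions to increasing functions.

Start from the top element of the lattice $\Omega$, and let $f_t$ be the density of the law at time $t$ with respect to $\pi$. By reversibility, $f_t$ is the image of the increasing function $f_0$ under the semigroup. It is therefore increasing. Moreover,
$$\chi(f_t)=\mathbb E\sum_vh_v(t)-\mathbb E_\pi\sum_vh_v.$$
The stationary flow from $x$ to $x+e_v$ is either $\pi(x+e_v)$ or $\pi(x)e^{\nabla_vH}$. In both cases it is at least $e^{-1}\min\{\pi(x),\pi(x+e_v)\}$. Summation by parts and (5) now give
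$$\frac d{dt}\chi(f_t)\le-e^{-1}\mathcal D(f_t)\le-\chi(f_t)/\tau.$$
The same argument applies from the bottom element, with $-f_t$ in place of $f_t$. So the expected $\ell_1$ distance between the top and bottom copies is at most $nJCe^{-t/\tau}$. Every other copy, including a stationary one, stays between them. ∎

### C. Prio

**Theorem 5.** *Assume (A1), (A2) and (4). Run Prio with $T=\tau\ln C$ and $F=\lceil(1+\kappa)^2/\varepsilon^2\rceil$. After time $FT=O(\kappa^2\varepsilon^{-2}C^3\log C)$, it holds a fixed allocation that is feasible on every block and meets every power budget. The throughputs $\gamma_\ell$ of this allocation satisfy*
$$\mathbb E\sum_\ell U_\ell(\gamma_\ell)\ge\mathrm{OPT}-7\varepsilon n.$$

*Proof.* Fix a frame and condition on the past, so that $q$ and $z$ are fixed. Let $x^\circ=\lfloor(1-2\varepsilon)x^*\rfloor+1$ coordinatewise, with $x^*$ from Lemma 1(c). Then $x^\circ\in\Omega$, since $\varepsilon C\ge2$. The function $H$ is $(B/C)$-Lipschitz in $\ell_1$, and $nJB/C\le nJ\le\varepsilon\beta n$. With Lemma 1(b), this gives
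$$H(x^\circ)\ge\beta\sum_\ell(q_\ell\gamma_\ell^*-z_\ell)-3\varepsilon\beta n.$$

The logarithm of the normalizing constant in (3) is at least $H(x^\circ)$, because $w\ge1$ on $\Omega$. It also equals $\mathbb E_\pi[H+\sum_v\ln w(x_v)]$ plus the entropy of $\pi$. Hence
$$\mathbb E_\pi H\ge H(x^\circ)-nJ(2k+1)\ln C\ge H(x^\circ)-\varepsilon\beta n.$$
By Theorem 2, the expectation of $H$ at the end of the frame is within $nJB/C\le\varepsilon\beta n$ of $\mathbb E_\pi H$. Therefore
$$\mathbb E\sum_\ell\Big[q_\ell S_\ell(x[i])+z_\ell\big(1-P_\ell(x[i])\big)\Big]\ge\sum_\ell q_\ell\gamma^*_\ell-5\varepsilon n.\tag{14}$$

Let $U^*_\ell(q)=\max_{y\in[0,1]}(U_\ell(y)-qy)$. By (A2), $\min_{q\in[0,1]}(U_\ell^*(q)+qy)=U_\ell(y)$. The queue updates are projected subgradient steps on the convex functions $q\mapsto U_\ell^*(q)+qS_\ell(x[i])$ and $z\mapsto z(1-P_\ell(x[i]))$.

For any $F$ convex $L$-Lipschitz functions on $[0,1]$, such steps of size $1/(L\sqrt F)$ give an average value at most $L/\sqrt F$ above that of the best fixed point [9]. Here $L=1$ and $L=\kappa$, respectively. Let $q_\ell[i],z_\ell[i]$ be the queues used in frame $i$, and let $\bar S_\ell$ be the average of $S_\ell(x[i])$. We obtain
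$$U_\ell(\bar S_\ell)-(\bar P_\ell-1)^+\ge\frac1F\sum_i\Big[U_\ell^*(q_\ell[i])+q_\ell[i]S_\ell(x[i])+z_\ell[i]\big(1-P_\ell(x[i])\big)\Big]-\varepsilon.$$
Sum over $\ell$ and take expectations. By (14) and the inequality $U^*_\ell(q)+q\gamma^*_\ell\ge U_\ell(\gamma^*_\ell)$,
$$\mathbb E\sum_\ell\big[U_\ell(\bar S_\ell)-(\bar P_\ell-1)^+\big]\ge\mathrm{OPT}-6\varepsilon n.$$

The average $\bar x$ satisfies (2). By Lemma 1(a), $S_\ell(\bar x)\ge\bar S_\ell$ and $P_\ell(\bar x)\le\bar P_\ell$. By Lemma 1(b), the final scaling meets the power budget and lowers $S_\ell$ by at most $(\bar P_\ell-1)^+$. Rounding down preserves all constraints and lowers $S_\ell$ by at most $\sum_m\rho_{\ell,m}(0)/C\le1/C\le\varepsilon$. The true throughput is at least $S_\ell$, so (A2) completes the proof. ∎

## V. A More Concrete Model: Shannon Rates in a Two-Tier LTE System

Let the modes be power levels, and let $g_{j\ell}$ be the gain from transmitter $j$ to receiver $\ell$, the same on every block. No conflicts need be declared. The rates are
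$$r_\ell(a)=c_\ell\log\Big(1+\frac{g_{\ell\ell}\,p_{\ell,a_\ell}}{I_\ell}\Big),\qquad I_\ell=N_\ell+\sum_{j\text{ neighbor of }\ell}g_{j\ell}\,p_{j,a_j},$$
where $c_\ell$ scales the rate into $[0,1]$. Interference from the same tier is treated as part of the fixed noise $N_\ell>0$, as in [5]. The increments are
$$\rho_{\ell,m}=c_\ell\log\frac{I_\ell+g_{\ell\ell}\,p_{\ell,m}}{I_\ell+g_{\ell\ell}\,p_{\ell,m-1}}.$$
They are nonnegative, nonincreasing and convex in $I_\ell$. A convex function of a sum of nondecreasing functions of separate variables is supermodular, so (A1) holds.

For bounded $J$ and $\kappa$, Theorems 2 and 5 therefore apply with $C=\tilde O(D^3/\varepsilon)$. This covers additive cross-tier interference, power control, and a power budget that couples the blocks.

Assumption (A1) is preserved by averaging. So the rate of a link may be an average over fast fading, or over the users of a cell under a round-robin scheduler. A staircase approximation of the logarithm, or a channel-aware choice of user on each block, can violate (A1). We make no claim in those cases.

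## VI. Implementation

### A. The Feasibility Oracle

A link can compute its own terms in Algorithm 1 from its own channel quality reports. Step 3 can be realized by combining two mechanisms proposed in [1], probing and safety margins. During a probe, receiver $j$ measures the drop in its credited rate on that block. It draws a fresh exponential safety margin with mean $C/(\beta q_j)$, taken to be infinite if $q_j=0$, and signals an outage if the drop exceeds the margin.

This happens with exactly the probability required in step 3. The prober only needs to hear whether anyone signals. Queue values and channel gains are never exchanged.

As in the analysis of [1], time is continuous and probes are instantaneous. During the $F$ frames of Prio, power is priced but the budget is not enforced. It holds at all times afterward.

### B. More Than Two Tiers

Suppose now that the links are divided into $d$ known tiers, with no two neighbors in the same tier. Problem (1) is unchanged. Split the band into $\binom d2$ equal parts, one for each pair of tiers. In each part, let those two tiers run Prio with the utilities $U_\ell(2\gamma/d)$.

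**Corollary 6.** *Assume (A1) and (A2), and let each part have $C$ blocks, with $C$ satisfying (4). After the time given in Theorem 5, the allocation is feasible, meets the power budgets, and has expected utility at least*
$$\sum_\ell U_\ell(2\gamma_\ell^*/d)-7\varepsilon n.$$
*For fixed $d\ge3$, assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then polynomial-time algorithms, even centralized ones, cannot meet this guarantee on all $d$-tier networks, for every fixed $\varepsilon>0$, with a larger constant in place of $2/d$.*

*Proof.* Silencing the other tiers preserves feasibility and lowers no remaining rate. So in each part, its two tiers can achieve throughputs of at least $\gamma^*_\ell$. A link takes part in $d-1$ parts, with throughputs $\gamma_{\ell,b}$, and its overall throughput is the mean of the numbers $2\gamma_{\ell,b}/d$. The first claim follows from Theorem 5 and concavity.

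For the second claim we use the theorem of Khot and Regev [10]. Under the conjecture, for every $\delta>0$ it is NP-hard to decide whether the largest independent set of a graph $G$ has density at least $1/2-\delta$ or at most $\delta$.

Create a link $(u,i)$ in tier $i$ for each vertex $u$ and each $i\le d$. Let $(u,i)$ conflict with $(v,j)$ when $uv$ is an edge and $i\ne j$. Take $J=1$, unit rates, zero powers and $U_\ell(\gamma)=\gamma$. In the first case, $\mathrm{OPT}\ge(1/2-\delta)n$. In any feasible schedule, the vertices with two or more active links are independent in $G$. So in the second case, $\mathrm{OPT}\le(1/d+\delta)n$. A constant above $2/d$ would separate the cases for small $\delta$ and $\varepsilon$. ∎

The factor $2/d$ is familiar from centralized algorithms for independent sets [11], and we claim no novelty for the product reduction. A proof of the conjecture has been announced in [12].

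## VII. Lower Bounds

For fixed $J$, $\kappa$ and $\varepsilon$, Theorem 2 requires $O(D\log^8D)$ blocks in a fixed-rate network. We now show that only the logarithmic factor can be improved. Take $J=1$, unit rates and zero powers, with utility $\gamma$ for macros and $\gamma/2$ for femtos.

**Theorem 7.** *Let $\varepsilon\le1/100$ and $100\le C\le\varepsilon D/(K\ln^3D)$. For every $N\ge D$ there is a fixed-rate network with $N$ macros, $N$ femtos and degree at most $D$, and an initial distribution, with the following property. However the queues are adapted within $[0,1]$, with probability at least $1-e^{-N/(8C)}$ the utility under OrderedAcc stays below $\frac56\mathrm{OPT}$ up to time $e^{N/(8C)}$. For suitable fixed queues, the mixing time is at least $e^{N/(8C)}$.*

*Proof.* Let $\alpha=4\ln D/D$ and $m=\lceil\alpha N\rceil\le2\alpha N$. Take a union of $D$ random perfect matchings between the tiers. The probability that some $m$ macros and $m$ femtos span no edge is at most $(eN/m)^{2m}e^{-Dm^2/N}<1$. Fix an outcome with no such pair of sets as the conflict graph.

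Consider the *reference chain*, with $q=1$ on macros and $q=0$ on femtos. Put $y_0=\lfloor M/2\rfloor$. Call a femto *high* if $x_v\ge y_0$, and a macro *high* if $x_v>C-y_0$. All other values are *low*. High links are never adjacent. Let $\mathcal A$ be the set of states with at least $m$ high femtos; these states have fewer than $m$ high macros. Let $\mathcal B$ be the set of states with fewer than $m$ high links in each tier. The chain can leave $\mathcal A$ only through $\mathcal B$.

The weights in (3) are a product over links. Normalize them so that the low values of each link have total weight $1$. Its high values then have total weight at most $C^{2k+1}e^\beta\le e^{2\beta}$. Since $\beta=O(\varepsilon^{-1}\ln^2D)$, the weight of $\mathcal B$ is at most
$$(eN/m)^{2m}e^{4\beta m}\le e^{4\alpha N(\ln D+2\beta)}\le e^{N/(8C)}.$$
The femto value $y_0$ maximizes $w$ over the integers in its range, so it has weight at least $1/C$. The states with all macros low and all femtos at most $y_0$ are feasible and lie in $\mathcal A\cup\mathcal B$. Their weight is at least $(1+1/C)^N\ge e^{N/(2C)}$. Hence $\pi(\mathcal B)/\pi(\mathcal A)\le2e^{-3N/(8C)}$.

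The total jump rate is at most $4Ne^\beta$, and our hypotheses give $8Ne^\beta\le e^{N/(8C)}$. Start from $\pi$ conditioned on $\mathcal A$. Comparing with the stationary chain, the probability of entering $\mathcal B$ by time $t$ is at most $4Ne^\beta t\,\pi(\mathcal B)/\pi(\mathcal A)\le te^{-N/(4C)}$.

Under any other queue values, macros acquire blocks no faster than in the reference chain, and femtos no slower. The adaptive process can thus be coupled to stay below the reference chain in height. While the latter is in $\mathcal A$, the mean macro throughput is at most $1-y_0/C+2\alpha<2/3$. Along a perfect matching, the two throughputs on each edge add up to at most $1$. So the utility is below $5N/6$, whereas $\mathrm{OPT}=N$.

Finally, the entropy bound from the proof of Theorem 5 gives $\mathbb E_\pi H\ge\max_\Omega H-2\varepsilon\beta N$. The stationary mean macro throughput of the reference chain therefore has expectation at least $1-3\varepsilon-1/C\ge0.96$. It exceeds $2/3$ with probability at least $0.88$, which gives the bound on the mixing time. ∎

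The same argument applies to MMUO without prioritization, with unit mean transmission times and queues in $[0,q_{\max}]$, when $D\ge K(q_{\max}+\ln D)\ln D$. On each carrier, call a link high if it is active, and replace $C$ by $1$ and $\beta$ by $q_{\max}$ in the estimates. From the resulting initial distribution, the expected mean macro throughput is at most $8\ln D/D+e^{-N/8}$ at every time up to $e^{N/8}$. This holds for any number of carriers. On these networks, adding carriers to MMUO does not help, while Prio with enough blocks converges in time independent of $N$.

## VIII. Previous Work

*OFDM resource allocation.* Prioritization, probing and safety margins all come from [1]. Constraints of the form (2) appear in the work of Deb et al. [5] on almost blank subframes, whose algorithm keeps a dual variable for each interfering pair. Zhao and Pottie [13] convexify spectrum management by splitting a flat band into sub-bands. Lemma 1 is a routine use of the Lovász extension. Our contribution is the convergence time of the random access dynamics.

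*CSMA-based algorithms.* Optimality in the limit was established in [1]–[3]. For general networks, complexity theory rules out efficient scheduling with both high throughput and low delay [14]. Jiang et al. [15] obtain fast mixing on a degree-dependent fraction of the capacity region. Shah and Shin [16] obtain size-independent delay on graphs of polynomial growth, and Lotfinezhad and Marbach [17] give a mean-field analysis for the torus. Huang and Lin [18] use virtual channels to reduce starvation in equilibrium. Theorem 5 gives up only an arbitrarily small amount of utility per link, and it includes expanders. In exchange, it requires two known tiers.

*Markov chains.* With one mode and fixed rates, $\Omega$ is a truncated state space of the multi-state hard-core model, although our single-site weights differ from the usual ones. Galvin et al. [19] studied its phase transition on trees, for fixed capacity and large degree. Gamarnik and Ramanan [20] showed that the continuous version has no phase transition on regular trees. Rapid mixing for the two-state model on general bipartite graphs is known under uniqueness conditions [21], [22], and for certain height functions with few levels on special graph classes [23]. General lattice-point sampling [24] needs a resolution that grows with the dimension. We know of no earlier mixing bound for these models on arbitrary bipartite graphs with a number of levels nearly linear in the degree.

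Several of our ingredients are borrowed. The translation identity is a standard device in the theory of random surfaces. Gaussian smoothing of discrete spins is used in [25], and increasing densities in [26]. Independent objections are the factorized Metropolis filter of [27]. The bottleneck in Theorem 7 is modeled on [4]. What we believe is new is the cluster-by-cluster translation argument that proves (5).

## IX. Conclusion

In networks with interchangeable blocks and only cross-tier interference, ordering the blocks turns an exponentially slow CSMA process into one that mixes in logarithmic time, given enough blocks. For pairwise conflicts, the number of blocks that this process needs is linear in the degree up to logarithmic factors. We have not tried to optimize the time bound $C^3$, the logarithms or the constants, and condition (4) is not meant to be met by the block counts of a present-day LTE carrier. Sharpening these bounds, and extending the analysis to slotted time, remain open.
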